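# On hedging against a follower of unknown type in bilevel linear mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bilevel linear mixed-integer programs in which the leader does not know how collaborative or how adversarial the follower is. In the strong-α-weak model of Zare, Özaltın and Prokopyev, this means that both parameters are unknown. The leader may draw her decision from a lottery, and for every follower type we compare her expected payoff with the optimum she could reach if she knew that type.

Suppose first that the follower solves a linear program, payoffs are nonnegative and the max–min value is positive. Let $R$ be the ratio of the optimistic value to the max–min value. Some lottery over $k$ decisions secures the fraction $1/(1+k(R^{1/k}-1))$ of the optimum against all types simultaneously, and this bound is tight for every $k$. Thus, randomization improves the guarantee from $1/R$ to $1/(1+\ln R)$. The best guarantee of a given instance can be approximated within $1-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, given an NP oracle.

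Our main result concerns the exact problem. For followers who solve linear programs, deciding whether a given guarantee is attainable is EXP-complete. This holds even if the follower has two variables and the optimistic and all α-pessimistic solutions are known. Hence no polynomial-time algorithm exists, whether or not P = NP. The problem is also EXP-complete for pure integer followers. For mixed-integer followers it is undecidable, even with bounded feasible sets and a fixed number of variables and constraints.

**Keywords** Bilevel linear mixed-integer programs · Pessimistic bilevel programs · Strong–weak approach · Randomized decisions · Computational complexity

## 1 Introduction

In a bilevel program a *leader* makes a decision, and a *follower* who observes it then solves his own optimization problem. The leader's payoff depends on both decisions, so she needs an assumption about his behavior. The *optimistic* and *pessimistic* models let him break ties for and against her, respectively. In defender–attacker applications even the second assumption may be too mild, because an attacker may accept a worse outcome for himself to hurt the defender. Zare, Özaltın and Prokopyev [19] introduced a family of models that covers all of these behaviors.

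We consider their class of bilevel linear mixed-integer programs (BMIPs), with rational data:

$$
[\text{BMIP}]\qquad \text{“}\max_{x\in\mathbb X}\text{”}\ \ c^\top x+d_1^\top y\quad\text{subject to}\quad y\in\operatorname{argmax}\{d_2^\top y:\ y\in\mathbb Y(x)\},
$$

where $\mathbb Y(x)=\{y\in\mathbb R^{n_2}_+: Ax+By\le h\}$. We call such a follower *linear*. In Sect. 4 some coordinates of $y$ are also required to be integer. The following assumptions hold throughout.

- **A1:** $\mathbb X$ is nonempty and consists of the points of a polytope $\widehat{\mathbb X}\subseteq\mathbb R_+^{n_1}$ that are integer in prescribed coordinates.
- **A2:** For each $x\in\mathbb X$ the set $\mathbb Y(x)$ is nonempty and bounded, and $d_2^\top y\ge L$ on it for a given constant $L$.

Let $\varphi(x)$ be the follower's optimal value. For $\alpha\in[0,1]$ put
$$H_\alpha(x)=\{y\in\mathbb Y(x):\ d_2^\top y\ge\alpha\varphi(x)+(1-\alpha)L\}.$$
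The leader's optimistic and *α-pessimistic* payoffs are

$$
f(x)=c^\top x+\max_{y\in H_1(x)}d_1^\top y,\qquad f_\alpha(x)=c^\top x+\min_{y\in H_\alpha(x)}d_1^\top y. \tag{1}
$$

Here $\alpha=1$ gives the pessimistic model and $\alpha=0$ the max–min model. The *strong-α-weak* payoff with cooperation level $\gamma\in[0,1]$ is $f_{\gamma,\alpha}=\gamma f+(1-\gamma)f_\alpha$. An asterisk denotes the supremum over $\mathbb X$.

As observed in [19], the leader may not know the parameters. That paper bounds her loss when they are misspecified. Its Corollary 7 gives a decision that is approximately optimal for two types of follower at once, with a common factor of order $f_\alpha^*/f^*$. This leaves a basic question open: *what can the leader guarantee against all types at once, and can she compute the best guarantee?*

A *lottery* is a Borel probability measure $\pi$ on $\mathbb X$. The follower's type is fixed in advance, the leader draws $x$ from $\pi$, and the follower observes $x$ and responds. For $\rho\in[0,1]$ and $r\ge0$, we call $\pi$ a *$(\rho,r)$-hedge* if

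$$
\mathbb E_\pi f_{\gamma,\alpha}\ \ge\ \rho f^*_{\gamma,\alpha}-r\qquad\text{for all }\gamma,\alpha\in[0,1]. \tag{2}
$$

The payoffs are bounded and semialgebraic in $(x,\gamma,\alpha)$, so the expectations exist. The cases $r=0$ and $\rho=1$ correspond to the two criteria of [19], the approximation factor and the loss.

**HEDGE:** Given a BMIP and rational numbers $\rho$ and $r$, does a $(\rho,r)$-hedge exist?

When the follower's behavior is known, bilevel linear programs are NP-complete [5, 12] and bilevel integer programs are $\Sigma_2^p$-complete [18]. A known suboptimality tolerance does not raise the complexity class under general conditions [3]. Knowing the optimistic solution does not make the pessimistic problem easy [19], and knowing both does not make the strong-weak problem easy [13].

Uncertainty about the follower has been studied for an unknown solution method [20], for an uncertain objective, where the problem can be $\Sigma_2^p$-hard [7], and in online learning with an unknown rationality parameter [21]. A single scalar can already cause NP-hardness [17] or #P-hardness [6]. In the classification of robust linear and integer programs in [15], all bounded static and two-stage variants lie in PSPACE.

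Randomization often makes regret problems easier. With interval or scenario costs, it makes them polynomial whenever the nominal combinatorial problem is [14]. On the other hand, zero-sum games whose payoff matrices are given by arbitrary circuits are EXP-complete [10]. The game in (2) is much more special: the opponent's choice reduces to one ordered parameter, and all the leader's payoffs are monotone in it.

Our contributions are as follows.

- First, for linear followers with nonnegative payoffs and $f_0^*>0$, we determine the best factor that $k$ decisions can always secure, for every $k$ (Theorem 1). We also give an approximation scheme that uses an NP oracle (Theorem 2).

- Second, we prove that HEDGE is EXP-complete for linear followers (Theorem 3). Hardness holds with a binary leader and a two-variable follower, and also when all variables are continuous. Since P ≠ EXP, the resulting intractability is unconditional. We also show that a running time polynomial in $\log(1/\varepsilon)$ in Theorem 2 would imply $\mathrm P^{\mathrm{NP}}=\mathrm{PSPACE}$ (Proposition 1).

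- Third, we consider followers with integer variables, a direction proposed in [19]. HEDGE is EXP-complete for pure integer followers. It is undecidable for a follower with one continuous and three binary variables (Theorem 4).

Finally, Sect. 5 illustrates the results with an example and with the defender–attacker problem of [19].

## 2 Follower of unknown type: best possible guarantees

Let $\Theta=[0,1]\cup\{o\}$, where $o$ is the optimistic type and is ordered above $1$. Put $f_o=f$. Then $f_\theta(x)$ is non-decreasing in $\theta\in\Theta$. Since $f^*_{\gamma,\alpha}\le\gamma f^*+(1-\gamma)f^*_\alpha$, condition (2) is equivalent, for any follower, to

$$
\mathbb E_\pi f_\theta\ge\rho f_\theta^*-r\qquad\text{for all }\theta\in\Theta. \tag{3}
$$

In the rest of this section the follower is linear. Fixing the integer coordinates of $x$ in $\{(x,y):x\in\mathbb X,\ y\in\mathbb Y(x)\}$ gives a polytope. Let $V\subseteq\mathbb X$ consist of the $x$-parts of the vertices of all these polytopes. Its elements have polynomial encoding length.

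**Lemma 1** *The following statements hold for a linear follower.*

*(i) For every $x\in\mathbb X$ there is a lottery $\pi$ on $V$ with $\mathbb E_\pi f_\theta\ge f_\theta(x)$ for all $\theta$. In particular, $f_\theta^*=\max_{v\in V}f_\theta(v)$.*

*(ii) For $v\in V$ the function $\alpha\mapsto f_\alpha(v)$ is continuous, convex and piecewise linear. Its breakpoints and slopes have polynomial encoding length.*

*(iii) Let $\Theta_0$ consist of $0$, $1$, $o$ and all these breakpoints. A $(\rho,r)$-hedge exists iff some lottery on $V$ satisfies (3) on $\Theta_0$, and every such lottery is a hedge. Consequently, HEDGE is in EXP.*

*Proof* (i) Let $y$ be an optimistic response to $x$. Write $(x,y)=\sum_i\pi_i(v^i,y^i)$ as a convex combination of vertices with all $\pi_i>0$. Each $y^i$ is optimal for the follower at $v^i$, since otherwise replacing it would improve $y$. Hence $\varphi(x)=\sum_i\pi_i\varphi(v^i)$ and $f(x)\le\sum_i\pi_if(v^i)$. The first identity gives $\sum_i\pi_iH_\alpha(v^i)\subseteq H_\alpha(x)$, so $f_\alpha(x)\le\sum_i\pi_if_\alpha(v^i)$.

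(ii) The image of $\mathbb Y(v)$ under $y\mapsto(d_2^\top y,d_1^\top y)$ is a polygon whose vertices have polynomial encoding length. For $t\le\varphi(v)$, the function $\min\{d_1^\top y:y\in\mathbb Y(v),\ d_2^\top y\ge t\}$ is first constant and then follows the lower boundary of this polygon. Substitute $t=\alpha\varphi(v)+(1-\alpha)L$.

(iii) The vectors in $\mathbb R^{\Theta_0}$ that are dominated by the expected payoff vector of a lottery on $V$ form a closed convex set. By (i), it contains the payoff vector of every decision, and hence that of every lottery. This proves necessity. For a lottery on $V$, the left-hand side of (3) is affine between consecutive points of $\Theta_0\cap[0,1]$, while the right-hand side is convex. This proves sufficiency. The resulting linear system can be constructed and solved in exponential time. □

Our constructions for linear followers use the following lower-level problem. The leader controls $z,s,b_1,b_2,b_3$, her objective is $z+y$, and $L=0$:

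$$
\max\{u:\ u\le s,\quad y\le 3s-b_3,\quad ju-y\le b_j\ \ (j=1,2,3),\quad u,y\ge0\}. \tag{4}
$$

Suppose that

$$
s\ge0,\qquad 3s-b_3\ge\max\{0,\ s-b_1,\ 2s-b_2\}. \tag{5}
$$

Then $(s,3s-b_3)$ is the unique optimal response. The α-pessimistic follower can take $u=\alpha s$ and the smallest feasible $y$. Therefore

$$
f_\alpha=z+\max\{0,\ \alpha s-b_1,\ 2\alpha s-b_2,\ 3\alpha s-b_3\},\qquad f=f_1. \tag{6}
$$

For $z,s\ge0$ and $0\le t_1\le t_2\le t_3\le1$, let $[z,s,t]$ denote the decision with $b_j=s(t_1+\dots+t_j)$. It satisfies (5), and with $a_+=\max\{a,0\}$ we have

$$
f_\alpha([z,s,t])=z+s\sum_{j=1}^3(\alpha-t_j)_+. \tag{7}
$$

For approximation factors we use one more assumption.

- **A3:** $f_0(x)\ge0$ for all $x\in\mathbb X$, and $f_0^*>0$.

Put $R=f^*/f_0^*$ and

$$
\rho_k(R)=\frac1{1+k(R^{1/k}-1)},\qquad \rho_\infty(R)=\frac1{1+\ln R}.
$$

The sequence $\rho_k(R)$ is non-decreasing, starts at $1/R$ and converges to $\rho_\infty(R)$. These ratios and the threshold argument in part (i) below are known from robust pricing and online booking [2, 9]. Part (ii) shows that the convexity available for linear followers does not improve them.

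**Theorem 1** *(i) For a linear follower, under A3, and for every $k\in\{1,2,\dots,\infty\}$, there is a $(\rho_k(R),0)$-hedge supported on at most $k$ decisions of $V$.*

*(ii) For all rational $R>1$ and $\delta\in(0,1)$ there is an instance with follower (4) that satisfies A3, has $f^*/f_0^*=R$, and has the following property. For every $k\in\{1,2,\dots,\infty\}$, each $(\rho,0)$-hedge with at most $k$ decisions has $\rho\le\frac{1+\delta}{1-\delta}\rho_k(R)$.*

*Proof* (i) Let $k$ be finite. Put $\rho=\rho_k(R)$, $q=R^{1/k}$ and $v_j=q^jf_0^*$. For $0\le j<k$, let $\theta_j$ be the smallest type with $f^*_{\theta_j}\ge v_j$. It exists because $f_\alpha^*$ is continuous and $f^*\ge v_j$. Let $x^j\in V$ be optimal for $\theta_j$.

Choose $x^0$ with probability $\rho q$ and each other $x^j$ with probability $\rho(q-1)$. These probabilities sum to one. Given $\theta$, take $j<k$ with $v_j\le f_\theta^*\le v_{j+1}$. For $i\le j$ we have $\theta\ge\theta_i$, so $f_\theta(x^i)\ge v_i$. The remaining payoffs are nonnegative. Thus

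$$
\mathbb E_\pi f_\theta\ge\rho\Big(qv_0+\sum_{i=1}^j(q-1)v_i\Big)=\rho v_{j+1}\ge\rho f_\theta^*.
$$

For $k=\infty$, take a limit point of these lotteries on the finite set $V$.

(ii) Choose rationals $1=v_0<\dots<v_n=R$ with $v_{i+1}\le(1+\delta)v_i$, and put $\alpha_i=1-\delta^i$. The leader selects one of $n+1$ decisions by binary variables. Decision $0$ has constant payoff $1$. Decision $i\ge1$ has payoff $v_i(\alpha-\alpha_{i-1})_+/\delta^{i-1}$. All these payoffs have the form (7), and $f_0^*=1$, $f^*=R$.

Decision $i$ never pays more than $v_i$. It pays at least $(1-\delta)v_i$ at $\alpha_i$, and nothing at $\alpha_j$ for $j<i$. Hence every $(\rho,0)$-hedge satisfies

$$
\sum_{i\le j}\pi_iv_i\ge\rho(1-\delta)v_j,\qquad j=0,\dots,n. \tag{8}
$$

Let $\rho>0$. Then the support has the form $0=i_0<\dots<i_{l-1}$ with $l\le k$. For $m<l$ put $w_m=v_{i_m}$ and $S_m=\sum_{i\le i_m}\pi_iv_i$, and put $w_l=R$. Apply (8) with $j=i_{m+1}-1$, or with $j=n$ if $m=l-1$. This gives $S_m\ge\rho'w_{m+1}$, where $\rho'=\rho\frac{1-\delta}{1+\delta}$. Summation by parts and the arithmetic–geometric mean inequality yield

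$$
1=\sum_{m=0}^{l-2}S_m\Big(\frac1{w_m}-\frac1{w_{m+1}}\Big)+\frac{S_{l-1}}{w_{l-1}}
\ge\rho'\Big(1+\sum_{m=0}^{l-1}\Big(\frac{w_{m+1}}{w_m}-1\Big)\Big)\ge\frac{\rho'}{\rho_l(R)}.
$$

Therefore $\rho'\le\rho_l(R)\le\rho_k(R)$. □

Thus no single decision can improve the order $1/R$ in general, whereas a lottery always reaches $1/(1+\ln R)$. Individual instances may allow much more. Let $\rho^*$ be the largest $\rho$ for which a $(\rho,0)$-hedge exists. Under A3 this maximum is attained, by Lemma 1.

**Theorem 2** *For a linear follower, under A3, and for rational $\varepsilon\in(0,1)$, a $((1-\varepsilon)\rho^*,0)$-hedge with $O(1+\varepsilon^{-1}\ln R)$ decisions can be computed with an NP oracle in time polynomial in the input size and $1/\varepsilon$.*

*Proof* Payoffs at rational arguments are computable by linear programming, and membership in $V$ is in NP. Hence, by binary search, the oracle lets us maximize any nonnegative rational combination $\sum_i\mu_if_{\theta_i}(v)$ over $V$ and find a maximizer.

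By Lemma 1, $f_\alpha^*$ has a Lipschitz constant $\Lambda$ of polynomial encoding length. Take a uniform grid on $[0,1]$ with step at most $\varepsilon f_0^*/(2\Lambda)$. Set $\theta_0=0$. As long as it exists, let $\theta_{i+1}$ be the first grid point whose optimal value exceeds $(1+\varepsilon/2)f^*_{\theta_i}$; it is found by bisection. Finally, append $o$. This gives $O(1+\varepsilon^{-1}\ln R)$ types. If $\theta_i$ is the largest selected type not exceeding a given type $\theta$, then $f_\theta^*\le(1+\varepsilon)f^*_{\theta_i}$.

Now maximize $\rho$ over lotteries on $V$ subject to $\mathbb E_\pi f_{\theta_i}\ge\rho f^*_{\theta_i}$ for all $i$. The value is at least $\rho^*$. The dual problem is

$$
\min\Big\{\zeta:\ \sum_i\mu_if^*_{\theta_i}=1,\quad \sum_i\mu_if_{\theta_i}(v)\le\zeta\ \ (v\in V),\quad \mu\ge0\Big\}.
$$

Its separation problem is the maximization considered above. The ellipsoid method therefore yields a basic optimal primal solution in oracle-polynomial time [11, Sect. 6.5]. This lottery has the stated support size, and
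$$\mathbb E_\pi f_\theta\ge\mathbb E_\pi f_{\theta_i}\ge\rho^*f_\theta^*/(1+\varepsilon)\ge(1-\varepsilon)\rho^*f_\theta^*.\qquad □$$

## 3 Computational complexity: linear follower

### 3.1 An auxiliary matching problem

Let $\Omega$ be either $\Omega_N=\{0,1/N,\dots,(N-1)/N\}$ or $[0,1]$, and let $\nu$ be the uniform probability measure on it. A *fractional matching* of $E\subseteq\Omega^3$ is a probability measure on $E$ whose three marginals all equal $\nu$. We treat the two cases together; the continuous one is needed in Sect. 4.

The next proof uses three familiar devices: computation tableaux [16], matrix encodings of Post's correspondence problem as used for probabilistic automata [4], and the representation of linear systems by three-way transportation constraints, in the spirit of [8].

**Lemma 2** *(i) Given $N\ge6$ in binary and a Boolean circuit that recognizes $E\subseteq\Omega_N^3$, it is EXP-hard to decide whether $E$ has a fractional matching.*

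*(ii) There is a constant $K$ for which it is undecidable whether a union $E\subseteq[0,1]^3$ of at most $K$ segments with rational endpoints has a fractional matching.*

*Proof* A *system* has finitely many unknown measurable functions $g_i:\Omega\to[0,1]$ and finitely many conditions

$$
\sum_l a_l\,g_{i_l}(\psi_l(\tau))\le b\qquad\text{for $\nu$-almost all }\tau\in I. \tag{9}
$$

Here $I$ is an interval of $\Omega$, and all data are rational. Each $\psi_l:I\to\Omega$ is affine with slope $\beta_l\in(0,1]$, and $\beta_l=1$ in the discrete case. An equation stands for two inequalities.

*Step 1a: a discrete system.* Fix a deterministic one-tape Turing machine that decides an EXP-complete language in exponential time. Let its configuration stay unchanged after it halts. For an input of length $n$, arrange the computation in a $J\times J$ tableau. Take $J$ exponential and large enough that the machine halts and the three outermost columns on each side stay blank and unvisited.

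Concatenate the rows into a sequence $\sigma_0,\dots,\sigma_{J^2-1}$. Each entry records a tape symbol and, at the head position, the state. The entries $\sigma_0,\dots,\sigma_J$ are known and form $O(n)$ constant runs. The others satisfy
$$\sigma_{i+J+1}=\Gamma(\sigma_i,\sigma_{i+1},\sigma_{i+2})$$
for a fixed local rule $\Gamma$. The blank margins make this valid across row boundaries.

Identify the index $i$ with $i/J^2\in\Omega_{J^2}$. Introduce one unknown $g_a$ for each possible entry $a$, and impose

$$
\begin{aligned}
&g_{\sigma_i}(i)\ge1 &&(0\le i\le J),\\
&g_{\Gamma(a,a',a'')}(i+J+1)\ge g_a(i)+g_{a'}(i+1)+g_{a''}(i+2)-2 &&(0\le i\le J^2-J-2,\ \text{all }a,a',a''),\\
&g_a\le0 &&(a\text{ contains the rejecting state}).
\end{aligned}
$$

These are $O(n)$ conditions of the form (9). By induction, every solution has $g_{\sigma_i}(i)=1$ for all $i$. So there is no solution if the machine rejects. If it accepts, the indicator functions of the tableau are a solution.

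*Step 1b: a continuous system.* There are fixed pairs $(U_1,W_1),\dots,(U_k,W_k)$ of words over $\{1,2\}$ for which the following is undecidable: given $(U_0,W_0)$, is
$$U_0U_{i_1}\cdots U_{i_n}=W_0W_{i_1}\cdots W_{i_n}$$
for some $n\ge0$ and $i_1,\dots,i_n\in\{1,\dots,k\}$? This is the standard reduction to the modified Post correspondence problem [16, Sect. 5.2], applied to a fixed universal machine. Only its initial pair depends on the input.

Read words as integers in base 3; this encoding is injective. Represent a pair of words with values $p,q$ by the vector $(1,p,q,p^2,pq,q^2)^\top$. Appending $(U_i,W_i)$ multiplies this vector by a fixed nonnegative integer matrix $M_i$. Let $D$ bound all row sums of these matrices. Let $m_0$ be the vector of $(U_0,W_0)$ divided by its largest entry. With $\psi_i(\tau)=(i+\tau)/(k+1)$, impose on $g=(g_1,\dots,g_6)^\top$ the conditions

$$
g\circ\psi_0=m_0,\qquad g\circ\psi_i=D^{-1}M_i\,g\quad(1\le i\le k),\qquad g_4-2g_5+g_6\ge g_1.
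$$

The interval $\psi_{i_n}\circ\dots\circ\psi_{i_1}\circ\psi_0([0,1])$ consists of the numbers whose expansion in base $k+1$ starts with $i_n\dots i_10$. These intervals have disjoint interiors and cover almost all of $[0,1]$. The equations hold iff
$$g=D^{-n}M_{i_n}\cdots M_{i_1}m_0\in[0,1]^6$$
almost everywhere on each of them. The inequality then says that $(p-q)^2\ge1$ for the corresponding pair of words. Thus the system is solvable iff the correspondence problem has no solution.

In both systems the coefficients $a_l$ and the slopes come from a fixed finite set. Also $|b|\le2$, and $b$ is an integer in the discrete case. Each single inequality can be satisfied by substituting suitable numbers from $[0,1]$ for its terms.

*Step 2: two kinds of conditions.* We rewrite the systems using only the following conditions on unknowns with values in $[0,1]$:

$$
p+q+w=1\ \text{ on }\Omega, \tag{10}
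$$
$$
p(\psi(\tau))+q(\tau)/\beta=1\ \text{ on }I,\quad\text{where $\beta$ is the slope of }\psi. \tag{11}
$$

The unknowns in a condition need not be distinct. With $\psi$ the identity, (11) defines complements. Then (10) expresses addition, $p+q=w$. Addition gives halving ($q+q=p$), the constant $0$ ($p+p=p$), and hence the constant $1$. In the continuous case, (11) with $p=0$ and $\psi(\tau)=\beta\tau$ defines any rational constant $\beta\in(0,1]$.

For each term of (9), introduce a new unknown $q_l$ and impose $g_{i_l}(\psi_l(\tau))+q_l(\tau)/\beta_l=1$ on $I$. This determines $q_l\in[0,1]$ on $I$ and leaves it free elsewhere. Condition (9) becomes a linear inequality in the values $q_l(\tau)$. By the last observation of Step 1, we may impose it on all of $\Omega$.

Clear the denominators of its coefficients, and move terms so that all coefficients and the constant are nonnegative. Divide by a fixed power of two so that both sides are always at most one, and add a slack unknown. Both sides can now be built by a bounded number of halvings and additions, with all intermediate values in $[0,1]$. Hence each condition (9) is replaced by boundedly many conditions (10)–(11), and solvability is preserved.

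*Step 3: triples.* We use disjoint copies of $\Omega$, called *cells*. A *family* consists of three maps from $\Omega$ into the union of the cells. Its *weight* is a finite measure on $\Omega$, and its *load* is the sum of the three images of this measure. We seek weights whose total load equals $\nu$ on every cell.

Some points $\omega$ are declared *free*, and for these we also allow weight on the triple $(\omega,\omega,\omega)$. On the free points it therefore suffices that the families have load at most $\nu$.

For an unknown $p$ with $d\ge1$ occurrences, arrange $2d$ families $P_1,\bar P_1,\dots,P_d,\bar P_d$ in a cycle. Put a new cell without free points in each of the $2d$ gaps. The first two maps of a family are the identity maps onto its two adjacent cells. The load equations on these cells hold iff, for a single function $p:\Omega\to[0,1]$, all $P_i$ have weight $p\nu$ and all $\bar P_i$ have weight $(1-p)\nu$.

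The third map of $\bar P_i$ is the identity onto a private cell of free points. The third map of $P_i$ represents the $i$-th occurrence of $p$, as follows. Each condition receives its own cell.

- For (10), the three families map identically onto this cell, which has no free points.
- For (11), the family of $p$ maps identically onto this cell. The family of $q$ maps $I$ into it by $\psi$, and maps $\Omega\setminus I$ identically into a private cell of free points. The points of the condition's cell outside $\psi(I)$ are free.

The image of $q\nu$ under $\psi$ has density $q(\tau)/\beta$ at $\psi(\tau)$. So the remaining load equations are exactly (10) and (11), and suitable weights exist iff the system is solvable.

Let $Q$ be the number of cells, and embed the $i$-th cell by $\tau\mapsto(i-1+\tau)/Q$. The cells then fill $\Omega_{QJ^2}$ or $[0,1]$. Let $E$ consist of all triples of all families, all triples $(\omega,\omega,\omega)$ with $\omega$ free, and their cyclic shifts. In the continuous case take the closure. The added endpoints and the cell boundaries carry no mass in a fractional matching, because its marginals have no atoms.

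Suitable weights have total mass $Q/3$. Normalizing them and averaging over the cyclic shifts gives a fractional matching. Conversely, given a fractional matching, assign each triple to the first family (or free point) and shift that produce it. Pull the mass back through the first map of that family, and multiply by $Q/3$. The load is then $\nu$ on every cell.

In the discrete case, a circuit for $E$ can be built in polynomial time. In the continuous case the number of conditions is bounded, and hence so is the number of segments. □

### 3.2 From matchings to hedges

Our instances have two kinds of decisions. *Benchmark decisions* determine the optimal values $f_\alpha^*$, but perform poorly on average over $\alpha$. *Triple decisions* correspond to the elements of $E$ and perform better on average. The next lemma, which holds for any follower, turns the inequalities (3) into equations.

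**Lemma 3** *Let $f^*=f_1^*$ and $T(\alpha)=\rho f_\alpha^*-r$. Suppose that $\mathbb X=\mathbb X_B\cup\mathbb X_E$, where $\int_0^1f_\alpha(x)\,d\alpha$ is smaller than $\int_0^1T$ for $x\in\mathbb X_B$ and equal to it for $x\in\mathbb X_E$. Then every $(\rho,r)$-hedge is concentrated on $\mathbb X_E$ and satisfies $\mathbb E_\pi f_\alpha=T(\alpha)$ for almost all $\alpha$. Conversely, a lottery that satisfies this equation for all $\alpha$ is a hedge.*

*Proof* For a hedge, the function $\mathbb E_\pi f_\alpha-T(\alpha)$ is nonnegative. By Fubini's theorem its integral is at most zero, and is negative if $\pi(\mathbb X_B)>0$. This proves the first claim. For the converse only the type $o$ remains, and $\mathbb E_\pi f\ge\mathbb E_\pi f_1=\rho f^*-r$. □

Let $E\subseteq\Omega_N^3$ be given by a circuit, and let $(\rho,r)$ be either $(24/25,0)$ or $(1,1/10)$. For $j=1,2,3$ and $\tau\in\Omega_N$ put $t_j(\tau)=j/4+\tau/100$. List these numbers as $\kappa_1<\dots<\kappa_{3N}$, and define

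$$
F(\alpha)=2+\frac1N\sum_{i=1}^{3N}(\alpha-\kappa_i)_+,\qquad T=\rho F-r.
$$

Consider follower (4) with the following decisions of the leader.

- For $k=0,\dots,3N$, a benchmark decision with $z=2-\frac1N\sum_{i\le k}\kappa_i$, $s=k/(3N)$ and $t=(0,0,0)$.
- For $(\tau_1,\tau_2,\tau_3)\in E$, a triple decision with $s=\rho$, $t_j=t_j(\tau_j)$ and $z=\int_0^1T-\frac\rho2\sum_j(1-t_j)^2$.

**Lemma 4** *This instance satisfies A3 and has $f_\alpha^*=F(\alpha)$. It has a $(\rho,r)$-hedge iff $E$ has a fractional matching.*

*Proof* By (7), benchmark decision $k$ pays
$$\ell_k(\alpha)=2+\frac1N\sum_{i\le k}(\alpha-\kappa_i)\ \ge\ 2-1.53>0,$$
and $\max_k\ell_k=F$. Since $2\le F\le3.5$, both choices of $(\rho,r)$ give

$$
0.08\le F-T\le0.14. \tag{12}
$$

For a triple decision, $f_\alpha-T(\alpha)$ has integral zero by the choice of $z$. It equals a constant plus

$$
\rho\sum_{j=1}^3\Big((\alpha-t_j)_+-\frac1N\sum_{\tau\in\Omega_N}(\alpha-t_j(\tau))_+\Big),
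$$

and this expression has absolute value at most $0.03$. Hence $|f_\alpha-T(\alpha)|\le0.06$, and (12) gives $0<f_\alpha<F(\alpha)$. This proves A3 and $f_\alpha^*=F(\alpha)$. Moreover, $f^*=f_1^*$ by (6).

For a benchmark decision,

$$
\int_0^1(F-\ell_k)=\frac1{2N}\Big(\sum_{i\le k}\kappa_i^2+\sum_{i>k}(1-\kappa_i)^2\Big)\ge\frac{0.25^2+0.49^2+0.24^2}2>0.18.
$$

By (12), $\int_0^1\ell_k\le\int_0^1T-0.04$. Thus Lemma 3 applies.

A lottery on triple decisions is a probability measure on $E$. If its marginals are $\mu_1,\mu_2,\mu_3$, then

$$
\mathbb E_\pi f_\alpha-T(\alpha)=\text{const}+\rho\sum_{j=1}^3\sum_{\tau\in\Omega_N}\Big(\mu_j(\tau)-\frac1N\Big)(\alpha-t_j(\tau))_+. \tag{13}
$$

This function is continuous and has integral zero. Since the points $t_j(\tau)\in(0,1)$ are distinct, it vanishes almost everywhere iff all three marginals are uniform. In that case it vanishes everywhere. □

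**Theorem 3** *HEDGE is EXP-complete for linear followers. For each of the fixed pairs $(\rho,r)=(24/25,0)$ and $(1,1/10)$, it is EXP-hard in each of the following cases:*

*(a) the leader's variables are binary, the follower solves the two-variable problem (4), A3 holds, and an optimistic solution and an α-pessimistic solution for every $\alpha$ are known explicitly;*

*(b) all variables of both decision-makers are continuous.*

*Proof* Membership is Lemma 1(iii).

(a) In the instance of Lemma 4, the numbers $z,s,b_j$ lie in $[0,3]$ and have a common denominator of polynomial length. They are computable in polynomial time from $k$ or $(\tau_1,\tau_2,\tau_3)$, because the sums of $\kappa_i$ and $\kappa_i^2$ have closed forms.

Build a circuit that checks whether its input names a decision and computes the binary digits of the numerators. Encode its gates and the acceptance requirement by clauses on variables $\xi\in\{0,1\}^p$. Write each clause as the inequality stating that its literals, which involve distinct variables, sum to at least one. Then $z,s,b_j$ are linear functions of $\xi$ and range over exactly the listed decisions. Lemmas 2(i) and 4 give EXP-hardness.

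The benchmark decision with $k=|\{i:\kappa_i<\alpha\}|$ is optimal for type $\alpha$. The one with $k=3N$ is an optimistic solution.

(b) Relax $\xi$ to $[0,1]^p$, keep the clause inequalities, and add (5) to the leader's constraints. By (6), all payoffs are $\Lambda$-Lipschitz in $\xi$ for the $\ell_1$-norm, with a polynomial-time computable $\Lambda$ that does not depend on the type.

Following the standard device of [1], add follower variables $0\le w_i\le\min\{\xi_i,1-\xi_i\}$. Add $\sum_iw_i$ to his objective and $-p\Lambda\sum_iw_i$ to hers. Put $W=\sum_i\min\{\xi_i,1-\xi_i\}$.

In the unique optimal response all $w_i$ are maximal. The α-pessimistic follower may also choose them maximal, together with $u=\alpha s$, because $\alpha s+W\ge\alpha(s+W)$. So for every type the new payoff is at most the old one minus $p\Lambda W$. At binary points it is unchanged.

If $W<1$, rounding $\xi$ satisfies every clause: the literals of a violated clause would sum to at most $W$ at $\xi$. If $W\ge1$, take any fixed feasible binary point. In both cases we obtain a feasible binary point within distance $pW$ of $\xi$, which is therefore at least as good as $\xi$ for all types. Thus neither the values $f_\theta^*$ nor the answer to HEDGE change. □

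**Corollary 1** *No polynomial-time algorithm solves HEDGE in either case of Theorem 3. Unless NP = EXP, neither case can be reformulated in polynomial time as a single-level linear mixed-integer program.*

*Proof* The time hierarchy theorem gives P ≠ EXP, and mixed-integer feasibility is in NP. □

*Remark 1* By (13), every hedge in Lemma 4 uses at least $N$ decisions, which is exponentially many. Theorem 3 shows that the difficulty is not merely the length of the output, since it concerns a yes/no question. Moreover, if the hedge must be a single decision, then case (a) lies in $\Sigma_2^p$: guess $x$ and compare it with every $x'$ at $0$, $1$, $o$ and the breakpoints of $x$.

The construction is stable under small errors. This shows that the running time in Theorem 2 cannot be made polynomial in $\log(1/\varepsilon)$ unless $\mathrm P^{\mathrm{NP}}=\mathrm{PSPACE}$.

**Proposition 1** *In case (a) of Theorem 3, approximating $\rho^*$ within an error given in binary is PSPACE-hard.*

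*Proof* Let $\Omega_N$ index the configurations of a deterministic polynomial-space machine that halts on the given input. Draw an arc from each non-halting configuration to its successor, and from each accepting configuration to the initial one. Add a loop at every configuration except the initial one. A permutation of $\Omega_N$ along arcs exists iff the machine accepts.

Let $E$ consist of the triples in which $(\tau_1,\tau_2)$ is an arc and $\tau_3$ is arbitrary. Use the instance of Lemma 4 with $(\rho,r)=(24/25,0)$, encoded as in Theorem 3(a). If the machine accepts, then $E$ has a fractional matching and $\rho^*\ge24/25$.

Conversely, let $\pi$ be a $(24/25-\varepsilon,0)$-hedge with $\varepsilon=10^{-9}N^{-4}$, and put $\Delta(\alpha)=\mathbb E_\pi f_\alpha-T(\alpha)$. Then $\Delta\ge-4\varepsilon$ and $\int_0^1\Delta\le-0.04\,\pi(\mathbb X_B)$. Hence $\pi(\mathbb X_B)\le100\varepsilon$ and $\int_0^1|\Delta|\le8\varepsilon$.

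Move the mass of $\mathbb X_B$ to an arbitrary triple decision. Now $\Delta$ has the form (13) and $\int_0^1|\Delta|\le408\varepsilon$. The points $\kappa_i$ divide $[0,1]$ into intervals of length at least $1/(100N)$. An affine function with slope $a$ on an interval of length $\ell$ has absolute integral at least $|a|\ell^2/4$. Bounding the slopes on both sides of each $t_j(\tau)$ therefore gives

$$
|\mu_j(\tau)-1/N|\le10^8\varepsilon N^2=0.1/N^2.
$$

If the machine rejected, Hall's theorem would give a set $U$ whose set $U'$ of out-neighbors satisfies $|U'|\le|U|-1$. Since $\mu_1(U)\le\mu_2(U')$, this would imply $1/N\le0.2/N$. Thus $\rho^*<24/25-\varepsilon$ when the machine rejects. □

## 4 Computational complexity: follower with integer variables

We now allow integrality restrictions in $\mathbb Y(x)$ and keep definitions (1) and (2). Consider the lower-level problem

$$
\max\{u:\ 0\le u\le1,\quad u-y_j\le t_j\ \ (j=1,\dots,m),\quad y\in\{0,1\}^m\}. \tag{14}
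$$

The leader controls $z\ge0$ and $t\in[0,1]^m$, her objective is $z+\sum_jy_j$, and $L=0$. The follower's optimal value is $1$, and

$$
f_\alpha=z+|\{j:t_j<\alpha\}|,\qquad f=z+m. \tag{15}
$$

We use the two parameter choices

$$
(m,\rho,r)=(3,\,1,\,5/4)\qquad\text{and}\qquad(m,\rho,r)=(4,\,3/4,\,0). \tag{16}
$$

Let $E\subseteq\Omega^3$. If $\Omega=[0,1]$, put $\Omega'=[0,1]$ and $\eta=0$. If $\Omega=\Omega_N$ with $N\ge6$, put $\Omega'=\Omega_{3N}$ and $\eta=1/(3N)\le1/18$. Let $\lambda$ be the uniform probability measure on $\Omega'$, and let $\Phi(\alpha)=\lambda([0,\alpha))$. Then $\Phi(\alpha)\ge\alpha$, $\Phi(1)=1$ and $\int_0^1\Phi=(1+\eta)/2$. Define

$$
F=m+1+m\Phi,\qquad T=\rho F-r=m-\tfrac14+3\Phi,\qquad \bar T=\int_0^1T=m+\tfrac54+\tfrac32\eta.
$$

The leader has the following decisions.

- For $a\in\Omega'$, a benchmark decision with $t_1=\dots=t_m=a$ and $z=1+m(a+\eta)$.
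- For $(\tau_1,\tau_2,\tau_3)\in E$, a triple decision with $t_j=(j-1+\tau_j)/3$ for $j\le3$ and $z=\bar T-\sum_{j\le3}(1-t_j)$. If $m=4$, set $t_4=1$.

**Lemma 5** *This instance has a $(\rho,r)$-hedge iff $E$ has a fractional matching.*

*Proof* We first show that $f_\alpha^*=F(\alpha)$. A benchmark decision with $a<\alpha$ pays $m+1+m(a+\eta)$. For $\alpha>0$, the supremum of these payoffs is $F(\alpha)$. A benchmark decision with $a\ge\alpha$ pays at most $m+1=F(0)$, with equality for $a=1-\eta$.

For a triple decision put $k=|\{j:t_j<\alpha\}|$. Its payoff is
$$\bar T+k-2+(\tau_1+\tau_2+\tau_3)/3.$$
If $k\ge1$, then $3\alpha>k-1+\tau_k$, and so

$$
k-2+\frac{\tau_1+\tau_2+\tau_3}3\le k-\frac43+\tau_k\le3\alpha-\frac13.
$$

If $k=0$, the left-hand side is at most $-1$, so the final bound still holds. Since $\bar T\le m+4/3$, the payoff is at most $m+1+3\alpha\le F(\alpha)$. Hence $f_\alpha^*=F(\alpha)$.

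All decisions have $0<z\le m+1$. By (15), $f^*\le2m+1=F(1)$, so $f^*=f_1^*$. The average payoff over $\alpha$ is $\bar T$ for a triple decision and $m+1+m\eta<\bar T$ for a benchmark decision. Thus Lemma 3 applies.

For a lottery on triple decisions put $M(\alpha)=\sum_{j\le3}\pi(t_j<\alpha)$. Then $\mathbb E_\pi f_\alpha-T(\alpha)$ has integral zero and equals a constant plus $M(\alpha)-3\Phi(\alpha)$. For a fractional matching we have $M=3\Phi$, so we obtain a hedge.

Conversely, for a hedge $M-3\Phi$ equals a constant $C$ almost everywhere. By left-continuity it does so on all of $(0,1]$. In the discrete case $M(1)=3$, so $C=0$. In the continuous case $C=M(1)-3\le0$ and $C=\lim_{\alpha\downarrow0}M(\alpha)\ge0$, so again $C=0$. Therefore the distributions of $t_1,t_2,t_3$ sum to $3\lambda$. As $t_j$ lies in the $j$-th third of $\Omega'$, each $\tau_j$ is uniform. □

**Theorem 4** *(i) HEDGE is EXP-complete for followers whose variables are all integer.*

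*(ii) HEDGE is undecidable for mixed-integer followers. This holds for follower (14) with either choice in (16), even if the leader's numbers of variables and constraints are bounded by an absolute constant.*

*Proof* (i) For hardness take $E$ from Lemma 2(i), and encode the leader's decisions as in Theorem 3(a). In (14) substitute $u=\eta u'$ with $u'$ integer. Every $t_j$ is a multiple of $\eta$, so (15) is unchanged. Apply Lemma 5.

For membership, scale the constraints so that $B$ is integral. By A2 the rational cone $\{y\ge0:By\le0\}$ is trivial. Hence all sets $\mathbb Y(x)$ lie in a box with exponentially many integer points.

Partition $\mathbb X$ according to the integer coordinates of $x$ and the vector $\lfloor h-Ax\rfloor$. This gives exponentially many nonempty parts $P$, each described by weak and strict linear inequalities. On each part $\mathbb Y(x)$ is constant, so $f_\theta(x)=c^\top x+e_P(\theta)$. On $[0,1]$, the function $e_P$ is a step function. It can jump only at numbers $(d_2^\top y-L)/(d_2^\top y'-L)$ with $y,y'$ integer points of the box. These numbers, the midpoints between them, and $0,1,o$ give an exponential set of types that represents all of $\Theta$.

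By linear programming, compute $\sup_Pc^\top x$ and determine whether it is attained. Assign the payoff $\sup_Pc^\top x+e_P(\theta)$ to $P$, and consider (3) as a finite linear system for a lottery on the parts. A hedge exists iff this system has a solution that either uses only parts with attained suprema, or satisfies all inequalities (3) strictly.

Indeed, a solution of the first kind can be implemented exactly, and one of the second kind by points close enough to the suprema. Conversely, if a hedge gives positive mass to a part whose supremum is not attained, then passing to the suprema strictly increases all its expected payoffs. Both conditions can be tested in exponential time.

(ii) Take $E$ from Lemma 2(ii). The decisions $(z,t)$ form a union of at most $K+1$ segments with nonnegative rational endpoints $a^i,b^i$. This union is described by

$$
(z,t)=\sum_i\big(\xi_ia^i+\zeta_i(b^i-a^i)\big),\qquad 0\le\zeta_i\le\xi_i,\qquad\sum_i\xi_i=1,\qquad\xi_i\in\{0,1\}.
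$$

Assumptions A1 and A2 hold, and Lemma 5 completes the proof. □

*Remark 2* All feasible sets in Theorem 4(ii) are bounded, and all integer variables are binary. Whether a single decision is a hedge is therefore a first-order sentence over the reals, which is decidable by Tarski's theorem. The undecidability comes from allowing the leader to randomize.

## 5 Illustrations

### 5.1 A numerical example

For $R=10^4$, Theorem 1 gives the factors $1/10000$, $1/199$ and $1/37$ with one, two and four decisions, respectively. An unrestricted lottery gives about $1/10.2$.

Next, consider example (13) of [19]. Apart from a decision with payoff zero, the leader has two options:

| Decision | $f_\alpha$ | $f$ |
|---|---|---|
| $x^2$ | $\max\{18,\ 15+10\alpha\}$ | 35 |
| $x^3$ | $\max\{19,\ 13+12\alpha\}$ | 34 |

On their own they guarantee the factors $18/19$ and $19/20$. Let the leader choose $x^2$ with probability $p$ and $x^3$ otherwise. By Lemma 1 it suffices to check the types $0$, $0.3$, $0.5$, $1$ and $o$. The guaranteed factor is

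$$
\min\Big\{\frac{19-p}{19},\ \frac{19+p}{20},\ \frac{34+p}{35}\Big\}.
$$

It is maximal at $p=19/39$, which gives $\rho^*=38/39$. One of the binding types is $\alpha=0.5$. So even here, the optimistic, pessimistic and max–min models together do not determine the best hedge.

### 5.2 Defender–attacker problem (DAP)

In the DAP of [19, Sect. 5.2], each facility has a value, an attack cost and a recovery cost. The defender chooses facilities to protect, subject to a budget and logical constraints. The attacker maximizes the destroyed value by solving a continuous knapsack problem over the unprotected facilities. The defender's payoff is the negative of the recovery cost, and $L=0$.

**Corollary 2** *For the DAP with nonnegative data and arbitrary logical constraints on the defender, deciding whether a $(1,1/10)$-hedge exists is EXP-complete.*

*Proof* Membership follows from Lemma 1. For hardness we reproduce each decision $[z,s,t]$ of Lemma 4; these decisions have $s\le1$ and $z\le2$. Put $\sigma_j=1-st_j$ for $j\le3$ and $\sigma_4=0$. Give the attacker budget $1$, and use five groups of facilities.

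- In group 0, value equals attack cost and recovery is free. The defender leaves a total attack cost of $s$ unprotected.
- In group $j\in\{1,2,3\}$, values are zero and the recovery cost is $j$ times the attack cost. She leaves a total attack cost of $\sigma_j-\sigma_{j+1}$ unprotected.
- In group 4, values and attack costs are zero. She leaves a total recovery cost of $5-z-\sum_j\sigma_j\ge0$ unprotected.

Within each group the facility sizes are powers of two divided by a common denominator. Clauses as in Theorem 3(a) then enforce these totals. Auxiliary binary variables are facilities with zero data, and the defense budget is not binding.

The α-pessimistic attacker spends $\alpha s$ on group 0, uses the remaining budget on groups 3, 2 and 1 in this order, and destroys the unprotected part of group 4. The recovery cost is

$$
\sum_{j=1}^3\min\{1-\alpha s,\ \sigma_j\}+5-z-\sum_{j=1}^3\sigma_j=5-z-s\sum_{j=1}^3(\alpha-t_j)_+.
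$$

The payoff thus differs from (7) by a constant, which does not affect $(1,r)$-hedges. The optimistic attacker causes zero recovery cost for every decision, so type $o$ imposes no restriction. Lemmas 2(i) and 4 complete the proof. □

## 6 Concluding remarks

We have studied a leader who must decide without knowing which member of the strong-α-weak family describes the follower. For linear followers under A3, the worst-case price of this uncertainty is exactly $1+\ln R$, and a nearly optimal lottery can be found with an NP oracle. The exact problem is EXP-complete for linear followers and for pure integer followers, and it is undecidable for mixed-integer followers.

Several questions remain open. For linear followers, approximation with an error given in binary is PSPACE-hard and solvable in exponential time, but we do not know its exact complexity. Our reductions use general constraints on the leader, and the DAP with only a budget constraint may be easier. Finally, Theorems 1 and 2 are proved only for linear followers, and it would be useful to identify classes of mixed-integer followers to which they extend.
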